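# Strongly Concave Objective Updates and Pointwise Approximation of Convex Envelopes over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave minimization problem over a polytope keeps its optimal vertices when a concave function vanishing at all vertices is added to the objective. We ask how small such an update can be if it has to be strongly concave and computable in polynomial time. For every full-dimensional rational polytope in $R^n$, an update is constructed which can be evaluated exactly in polynomial time and which, at every point of the polytope, is within a factor $O(n/\log n)$ of the smallest update with the same modulus of strong concavity. This order is optimal for deterministic algorithms that access the polytope only through linear optimization. More generally, every rational concave quadratic function has a polynomial-time convex underestimator whose error is, pointwise, within the same factor of the error of the convex envelope. For fixed rank the factor becomes $1+\varepsilon$. In contrast, no fixed level of the reformulation-linearization or sum-of-squares hierarchies attains a bounded factor, even over polygons.

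**Key words:** Concave minimization, Objective updates, Convex envelopes, Reformulation-linearization, Ellipsoid method.

## 1. Introduction

This paper deals with modifications of the objective function in the problem

$$\min\ f(x),\qquad x\in P, \tag{1.1}$$

where $f$ is concave over $R^n$ and $P=\{x\in R^n: a_ix\le b_i,\ i=1,\dots,m\}$ is a full-dimensional polytope with rational data. We write $V(P)$ for the vertex set, $s_i(x)=b_i-a_ix$ for the slacks, $f^*$ for the optimal value and $\|\cdot\|$ for the Euclidean norm. Running times refer to the bit model.

Locatelli and Thoai [11] showed that a simplicial branch-and-bound algorithm with normal subdivisions, local searches and concavity cuts is finite when $f$ is strictly concave. To cover all concave functions they add to $f$, when needed, the function

$$\tilde g(x)=\min\Big\{\sum_{i\in J}s_i(x):\ |J|=n,\ \{a_i\}_{i\in J}\text{ linearly independent}\Big\}.$$

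It is concave, it vanishes on $V(P)$, and a greedy procedure evaluates it without listing the vertices. Being piecewise linear, however, it is only a substitute for strict concavity. Over the unit cube, the classical penalty $\sum_i x_i(1-x_i)$ of [15] supplies the missing curvature itself, and it is the smallest function vanishing at the vertices with that curvature. It is natural to look for its counterpart over an arbitrary polytope.

Call $h:R^n\to R$ a *strong update* if $h=0$ on $V(P)$ and $h(x)+\|x\|^2$ is concave. Over $P$ there is a smallest strong update $\sigma$, namely the gap between $-\|x\|^2$ and its convex envelope. Exact envelopes are out of reach, since minimizing them solves concave quadratic programs, which are NP-hard already in rank one [13]. Our question is therefore the following.

*For which $\alpha$ is there a strong update which, like $\tilde g$, can be evaluated exactly in polynomial time, and which satisfies $h(x)\le\alpha\,\sigma(x)$ at every $x\in P$?*

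The related literature falls into three groups.

The first provides functions that are exact at the vertices, without a pointwise factor. Convex polynomials through all vertices are built in [2], following Bernig, from the list of the vertices. The reformulation-linearization technique (RLT) gives underestimators of quadratic functions which are exact at the vertices [14, 18]. Concave functions with prescribed values at extreme points are studied in [7] under the name of concave tents.

The second group compares a relaxation with the envelopes point by point, for bilinear and multilinear functions over boxes [4, 12].

The third works over general polytopes or convex bodies but approximates a single number. Grid methods approximate the optimal value of a quadratic program with a fixed number of negative eigenvalues [19]. The squared circumradius, which equals $\max_P\sigma$, is approximated within $O(n/\log n)$ in [5]. Such methods can be adapted to estimate $\sigma(x)$ at one given point, but estimates made separately at different points need not be the values of a strong update.

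We are not aware of an earlier polynomial-time strong update for general polytopes whose factor $\alpha$ is bounded in terms of $n$ and $m$ alone.

In Section 2 it is shown that the standard relaxation hierarchies do not provide one. At each fixed level, their factor is unbounded over polygons with a fixed number of edges (Theorem 1). In Section 3 an overestimator which combines grids of all scales is introduced. In Section 4 it is used to obtain the factor $1+\varepsilon$ for quadratic functions of fixed rank, and for other efficiently computable functions of fixed rank whose curvature lies between two positive constants (Theorem 2). In Section 5 the question is answered with $\alpha=4n/\log_2 n$ (Theorem 3), and this order is shown to be optimal for deterministic algorithms which use $P$ only through linear optimization (Theorem 4).

## 2. Updates of the objective function

For $x\in P$ let

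$$\Lambda(x)=\Big\{\lambda\in R_+^{V(P)}:\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=x\Big\}.$$

For a convex function $q$ over $P$ define the *gap*

$$\Gamma_q(x)=\max_{\lambda\in\Lambda(x)}\sum_v\lambda_vq(v)-q(x). \tag{2.2}$$

The gap is nonnegative and vanishes at the vertices. It is classical that $-q-\Gamma_q$ is the convex envelope of the concave function $-q$ over $P$ (see [6]). For $q(x)=\|x\|^2$ the gap is

$$\sigma(x)=\max_{\lambda\in\Lambda(x)}\sum_v\lambda_v\|v-x\|^2,$$

which is positive over $P\setminus V(P)$.

**OBSERVATION 1** *Every strong update $h$ satisfies $h\ge\sigma$ over $P$, and some strong update equals $\sigma$ over $P$. For every strong update $h$ and every $\mu>0$, the function $f+\mu h$ is strictly concave, its minimum over $P$ is $f^*$, and its minimizers are exactly the optimal vertices of (1.1).*

*Proof.* By concavity, $h(x)+\|x\|^2\ge\sum_v\lambda_v\|v\|^2$ for all $\lambda\in\Lambda(x)$, that is, $h\ge\sigma$. By linear programming duality, $\sigma(x)+\|x\|^2$ is, over $P$, the minimum of finitely many affine functions. This minimum is concave over $R^n$, so $\sigma$ extends to a strong update. The last claim holds because $h$ is strictly concave, zero on $V(P)$ and positive on the rest of $P$. □

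In particular, by [11, Remark 4], Algorithm 2 of that paper with a normal subdivision rule is finite when applied to $f+\mu h$, for every concave $f$.

**REMARK 1** A strong update can be enlarged over $P$ at will, by adding multiples of $\tilde g$. There are two reasons for wanting a small one. First, concavity gives $h(2v-x)\le-h(x)$ for $v\in V(P)$. Large values inside $P$ thus force very negative values outside, where simplicial algorithms evaluate the objective and concavity cuts obtain their depth. Second, $-\|x\|^2-h(x)$ is a convex underestimator of $-\|x\|^2$ over $P$, and $h$ is its error.

We now examine the usual source of such underestimators. For $d\ge2$ let $\mathcal K_d$ be the closure of the convex cone generated by the polynomials of degree at most $d$ of the form

$$\pi^2s_{i_1}\cdots s_{i_l},$$

where $\pi$ is a polynomial, $l\ge0$, and indices may be repeated. For $x\in P$ set

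$$h_d(x)=\inf\{\ell(x)-\|x\|^2:\ \ell\text{ affine},\ \ell-\|\cdot\|^2\in\mathcal K_d\}. \tag{2.3}$$

The cone $\mathcal K_d$ contains the degree $d$ certificates of RLT, with or without semidefinite constraints, and those of the sum-of-squares hierarchies associated with [10] and [16]. Hence the error of each of the corresponding underestimators is at least $h_d$.

The function $h_d+\|\cdot\|^2$ is concave over $P$, and $h_d$ vanishes at every vertex $v$. To see the latter, write $1=\sum_jw_js_j$ with all $w_j>0$, and let $J$ index $n$ independent constraints active at $v$. Then $\|x-v\|^2$ is a quadratic form in the $s_i$, $i\in J$. So, for large $\beta$, the polynomial $\beta\sum_{i\in J}s_i(x)-\|x-v\|^2$ is a nonnegative combination of products $s_is_j$.

Thus $h_d$ has the required properties over $P$, except that it can be far too large.

**THEOREM 1** *Let $d\ge2$ and $k=d\binom{d+2}{2}+1$. For every integer $R\ge3$ there are a polygon $P$ with $k+3$ edges, of encoding length $O(\log R)$ for fixed $d$, and an interior point $\bar x$ such that*

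$$h_d(\bar x)\ge\frac R{20}\,\sigma(\bar x)>0 .$$

*Proof.* We describe points by coordinates $(t,y)$, where $x=(t,R^{-k}y)$. Let $p(u)$ be the point with $(t,y)=(u,u^2)$, and let $P$ be the convex hull of the points $p(u)$ with $u\in\{-1,0,1,R,\dots,R^k\}$. Its constraints are

$$y\ge(u+u')t-uu' \tag{2.4}$$

for consecutive values $u<u'$, together with $y\le(R^k-1)t+R^k$.

For $j=1,\dots,k$ let $w^j$ be the point with $(t,y)=(R^j/2,R^{2j-1})$. It satisfies every constraint other than (2.4) for the pair $(R^{j-1},R^j)$. Indeed:

- if $u'\le R^{j-1}$, then $uu'\ge0$, and the right-hand side of (2.4) is at most $R^{2j-1}$;
- if $u\ge R^j$, then $t\le u/2$, and the right-hand side is at most $u(u-u')/2<0$;
- the last constraint holds because $R^k-1\ge2R^{j-1}$.

By Carathéodory's theorem, a nonnegative combination of generators of $\mathcal K_d$ can be rewritten with at most $\binom{d+2}2$ of them. Each has at most $d$ slack factors, so fewer than $k$ constraints occur. The combination is therefore nonnegative at one of the points $w^1,\dots,w^k$. This property is preserved under limits, so it holds for all elements of $\mathcal K_d$.

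Let $\ell$ be feasible in (2.3). Then $\ell\ge0$ over $P$, and $\ell(w^j)\ge\|w^j\|^2\ge R^{2j}/4$ for some $j$. Since $\ell$ is affine,

$$\ell=(1-y)\,\ell(p(0))+\frac{y+t}2\,\ell(p(1))+\frac{y-t}2\,\ell(p(-1)).$$

Let $\bar x=\frac12p(0)+\frac14p(1)+\frac14p(-1)$, which has $(t,y)=(0,\frac12)$. At $w^j$ we have $y\ge1$ and $0\le t\le y$. Hence

$$\frac{R^{2j}}4\le\ell(w^j)\le R^{2j-1}\big[\ell(p(1))+\ell(p(-1))\big]\le4R^{2j-1}\ell(\bar x).$$

It follows that $h_d(\bar x)\ge R/16-R^{-2k}/4\ge R/20$.

On the other hand, every vertex satisfies $\|v\|^2=y+R^{-2k}y^2\le2y$. Since $y=\frac12$ at $\bar x$, (2.2) gives $0<\sigma(\bar x)\le1$. □

For fixed $d$ the factor is thus exponential in the encoding length. The same proof applies to the rank one function $t^2$, whose gap at $\bar x$ is $\frac12$.

## 3. A multiscale overestimator

In this section and the next one we consider convex functions of $r$ linear forms.

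**ASSUMPTION 1** We have $q(x)=\theta(Ux)$, where $U$ is a rational $r\times n$ matrix with $UP\subseteq C=[-1,1]^r$. The function $\theta$ is differentiable over $C$, and for a known integer $\kappa\ge1$ its tangent planes $\ell_z(t)=\theta(z)+\nabla\theta(z)^T(t-z)$ satisfy

$$\|t-z\|^2\le\theta(t)-\ell_z(t)\le\kappa^2\|t-z\|^2\qquad\forall\,t,z\in C. \tag{3.5}$$

At rational points, $\theta$ and $\nabla\theta$ are rational and computable in polynomial time.

The basic example is $\theta(t)=\|t\|^2$, with $\kappa=1$.

The idea is the following. To estimate $\Gamma_q(x)$ with a small relative error, it suffices to know $\theta(t)$ up to an error $\varepsilon\|t-\tau\|^2$, where $\tau=Ux$. A grid which is fine near the *anchor* $\tau$ and coarse far from it achieves this with few points. But if the grid is simply moved along with $x$, concavity in $x$ may be lost.

We therefore fix uniform grids of all scales once and for all, and let the anchor enter only through a term which is convex in $\tau$. This term makes each grid irrelevant far from the anchor. The anchor can then become a variable of a linear program.

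Fix a rational $\varepsilon\in(0,1]$. The following notation is employed.

- $K=\lceil1/(2\sqrt\varepsilon)\rceil$ and $M=K\kappa$, so that $1/(4K^2)\le\varepsilon$ and $M\le\kappa/\sqrt\varepsilon$.
- $N$ is an integer bounding the denominators of all coordinates of the points $Uv$, $v\in V(P)$. Cramer's rule provides such an $N$ of polynomial encoding length.
- $L$ is the least integer with $2^L\ge8MrN^2$, and $\delta_j=2^{j-L}$ for $j=0,\dots,L$.
- $G_j=C\cap\delta_j\mathbb Z^r$ and $\theta_j(t)=\max_{z\in G_j}\ell_z(t)$ for $j=1,\dots,L$.

Every $t\in C$ is within $\delta_j/2$, in each coordinate, of a point of $G_j$. So (3.5) gives

$$\theta(t)-\frac{\kappa^2r\delta_j^2}4\le\theta_j(t)\le\theta(t). \tag{3.6}$$

If $z\in G_j$ attains the maximum defining $\theta_j(t)$, then (3.5) and (3.6) give $\|t-z\|^2\le\kappa^2r\delta_j^2/4$, and therefore

$$\|t-z\|_1\le\frac{\kappa r\delta_j}2. \tag{3.7}$$

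**DEFINITION 1** For $t,\tau\in C$ let $\Phi_0(t,\tau)=\theta(t)$,

$$\Phi_j(t,\tau)=\theta_j(t)+\frac{\kappa\delta_j}K\|t-\tau\|_1-\kappa^2r\delta_j^2,\qquad j=1,\dots,L,$$

and $\Phi(t,\tau)=\max_{0\le j\le L}\Phi_j(t,\tau)$.

First we show that $\Phi$ has the desired accuracy.

**PROPOSITION 1** *For all $t,\tau\in C$,*

$$\theta(t)\le\Phi(t,\tau)\le\theta(t)+\varepsilon\|t-\tau\|^2 .$$

*Proof.* The first inequality follows from the term $j=0$. For the second, let $D=\|t-\tau\|_1$. For every real $\beta$,

$$\frac{\beta D}K-r\beta^2\le\frac{D^2}{4K^2r}\le\varepsilon\|t-\tau\|^2.$$

It remains to take $\beta=\kappa\delta_j$ and to use $\theta_j\le\theta$. □

Next we show that each scale matters only near the anchor.

**PROPOSITION 2** *Let $t,\tau\in C$, and let $j$ be the largest index with $\Phi_j(t,\tau)=\Phi(t,\tau)$. Then $\|t-\tau\|_1<4Mr\delta_j$.*

*Proof.* Let $D=\|t-\tau\|_1$. If $j=L$, then $D\le2r<4Mr\delta_L$. If $1\le j<L$, then (3.6) and $\delta_{j+1}=2\delta_j$ give

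$$0>\Phi_{j+1}-\Phi_j\ge-\kappa^2r\delta_j^2+\frac{\kappa\delta_j}KD-3\kappa^2r\delta_j^2=\frac{\kappa\delta_j}K\,(D-4Mr\delta_j).$$

If $j=0$, they give

$$0>\Phi_1-\Phi_0\ge\frac{2\kappa\delta_0}KD-5\kappa^2r\delta_0^2=\frac{2\kappa\delta_0}K\Big(D-\frac52Mr\delta_0\Big).$$

In both cases the claim follows. □

Given a rational anchor $\tau\in C$, we form a list $\mathcal A(\tau)$ of affine functions of $t$ as follows.

**(a)** For each $j=1,\dots,L$ let $z^j$ be a point of $G_j$ nearest to $\tau$. The list contains the functions

$$\ell_z(t)+\frac{\kappa\delta_j}K\,\xi^T(t-\tau)-\kappa^2r\delta_j^2$$

for all $\xi\in\{-1,1\}^r$ and all $z\in G_j$ with $\|z-z^j\|_1\le5Mr\delta_j$.

**(b)** If there is a point $t^0\in C$ whose coordinates have denominators at most $N$ and which satisfies $\|t^0-\tau\|_\infty<1/(2N^2)$, the list also contains $\ell_{t^0}$.

Distinct fractions with denominators at most $N$ differ by at least $1/N^2$, so there is at most one such $t^0$. The continued fraction method finds it, or shows that it does not exist, in polynomial time [17, Chapter 6].

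The number of integer vectors in $R^r$ with $1$-norm at most $5Mr$ is at most $2^r\binom{5Mr+r}r\le(12eM)^r$, and they can be enumerated with polynomial work per vector. Taking the sign vectors $\xi$ into account, we obtain

$$|\mathcal A(\tau)|\le1+L\,(66M)^r. \tag{3.8}$$

**PROPOSITION 3** *Every $\psi\in\mathcal A(\tau)$ satisfies $\psi\le\Phi(\cdot,\tau)$ over $C$, and*

$$\Phi(Uv,\tau)=\max_{\psi\in\mathcal A(\tau)}\psi(Uv)\qquad\forall\,v\in V(P).$$

*Proof.* A function of type (a) is at most $\Phi_j(\cdot,\tau)$, and $\ell_{t^0}\le\theta$. This proves the first claim.

Now let $t=Uv$, and let $j$ be as in Proposition 2. If $j=0$, then $\|t-\tau\|_\infty<4Mr2^{-L}\le1/(2N^2)$. Thus $t=t^0$, and $\ell_{t^0}(t)=\theta(t)=\Phi(t,\tau)$.

If $j\ge1$, choose $z\in G_j$ with $\ell_z(t)=\theta_j(t)$, and $\xi$ with $\xi^T(t-\tau)=\|t-\tau\|_1$. By (3.7) and Proposition 2,

$$\|z-z^j\|_1\le\|z-t\|_1+\|t-\tau\|_1+\|\tau-z^j\|_1\le\Big(\frac\kappa2+4M+\frac12\Big)r\delta_j\le5Mr\delta_j .$$

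So the function given by $(j,z,\xi)$ belongs to the list, and its value at $t$ is $\Phi_j(t,\tau)=\Phi(t,\tau)$. □

## 4. An exact evaluation algorithm for functions of low rank

Let $Z$ be the set of all $(c,\gamma,\tau)\in R^n\times R\times C$ such that

$$c^Tv+\gamma\ge\Phi(Uv,\tau)\qquad\forall\,v\in V(P). \tag{4.9}$$

Condition (4.9) is equivalent to the inequalities

$$c^Tv+\gamma\ge\theta(Uv), \tag{4.10}$$

$$c^Tv+\gamma\ge\ell_z(Uv)+\frac{\kappa\delta_j}K\,\xi^T(Uv-\tau)-\kappa^2r\delta_j^2, \tag{4.11}$$

for all $v\in V(P)$, $1\le j\le L$, $z\in G_j$ and $\xi\in\{-1,1\}^r$. These are linear in $(c,\gamma,\tau)$, so $Z$ is a polyhedron. The inequalities may be exponentially many, but each of them, and each bound defining $C$, has encoding length at most a known number $\eta$ which is polynomial in the size of the data.

The polyhedron $Z$ is nonempty, as can be seen by taking $\gamma$ large. It contains no line, because $C$ is bounded and $P$ is full-dimensional. By [17, Theorem 10.2], its vertices have encoding length at most $4(n+r+1)^2\eta$. Hence they all belong to the polytope

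$$Z_B=Z\cap[-B,B]^{n+r+1},\qquad B=2^{4(n+r+1)^2\eta}.$$

We define

$$F(x)=\min\{c^Tx+\gamma:\ (c,\gamma,\tau)\in Z_B\},\qquad x\in R^n. \tag{4.12}$$

The only purpose of the bound $B$ is to make $F$ finite outside $P$. The following algorithm solves the separation problem for $Z_B$ at a rational point $(c,\gamma,\tau)$.

**ALGORITHM 1**

1. If $\tau\notin C$, or if some coordinate exceeds $B$ in absolute value, return the violated bound and stop.
2. Form the list $\mathcal A(\tau)$.
3. For each $\psi\in\mathcal A(\tau)$ compute an optimal vertex $v_\psi$ of the linear program $\max\{\psi(Ux)-c^Tx:\ x\in P\}$.
4. If $\psi(Uv_\psi)-c^Tv_\psi\le\gamma$ for all $\psi$, stop: the point belongs to $Z_B$.
5. Otherwise select a $\psi$ for which this inequality fails. If $\psi$ is of type (a), return (4.11) for $v_\psi$ and the parameters $(j,z,\xi)$ of $\psi$. If it is of type (b), return (4.10) for $v_\psi$.

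By Proposition 3, the test in Step 4 is equivalent to (4.9). The inequality returned in Step 5 is violated: this is immediate for type (a), and follows from $\ell_{t^0}\le\theta$ for type (b). Hence the algorithm is correct.

**THEOREM 2** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$ be rational. Then $F$ is concave and piecewise linear over $R^n$, and*

$$\Gamma_q(x)\le F(x)-q(x)\le(1+\varepsilon)\,\Gamma_q(x)\qquad\forall\,x\in P. \tag{4.13}$$

*In particular $F=q$ on $V(P)$. For rational $x\in R^n$, the value $F(x)$ and a supergradient can be computed exactly in time $(66\kappa/\sqrt\varepsilon)^r$ times a polynomial in the encoding length of the data, of $\varepsilon$ and of $x$.*

*Proof.* The polytope $Z_B$ does not depend on $x$. So $F$ is the minimum of finitely many affine functions, one for each vertex of $Z_B$.

Let $x\in P$. For $(c,\gamma,\tau)\in Z$ and $\lambda\in\Lambda(x)$, (4.10) gives $c^Tx+\gamma\ge\sum_v\lambda_vq(v)$. This proves the first inequality in (4.13). It also shows that $c^Tx+\gamma$ is bounded from below over $Z$. Its minimum over $Z$ is then attained at a vertex of $Z$, and hence equals $F(x)$.

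Fixing $\tau=Ux\in C$ can only increase this minimum. Linear programming duality and Proposition 1 therefore give

$$F(x)\le\max_{\lambda\in\Lambda(x)}\sum_v\lambda_v\Phi(Uv,Ux)\le\max_{\lambda\in\Lambda(x)}\sum_v\lambda_v\big[q(v)+\varepsilon\|Uv-Ux\|^2\big].$$

Moreover, by (3.5), every $\lambda\in\Lambda(x)$ satisfies

$$\sum_v\lambda_v\|Uv-Ux\|^2\le\sum_v\lambda_v\big[\theta(Uv)-\ell_{Ux}(Uv)\big]=\sum_v\lambda_vq(v)-q(x)\le\Gamma_q(x).$$

The second inequality in (4.13) follows.

For the running time we use the equivalence of separation and optimization [8, Theorem 6.4.9]. It states that a rational linear function can be minimized exactly over a polyhedron, described by inequalities with a known bound on their encoding length, by an oracle-polynomial algorithm which accesses the polyhedron through a separation routine. We apply it to (4.12) with Algorithm 1. By (3.8), each call solves at most $1+L(66\kappa/\sqrt\varepsilon)^r$ linear programs of polynomial size over $P$. Finally, the component $c$ of an optimal solution of (4.12) is a supergradient of $F$ at $x$. □

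**REMARK 2** The inequalities defining $P$ are not used directly. It suffices to have a bound on the encoding length of the vertices, and an oracle which returns an optimal vertex for any nonzero linear objective. Hence Theorem 2, and Theorem 3 below, also apply to polytopes with exponentially many facets over which linear optimization is polynomial, such as matching polytopes.

**REMARK 3** Consider (1.1) with $f(x)=c^Tx-q(x)$ over $P$. Suppose that an optimal vertex $v^*$ satisfies $f(v)\ge f^*+\varepsilon\|Uv-Uv^*\|^2$ for all $v\in V(P)$. Then $(c,-f^*,Uv^*)\in Z$ by Proposition 1, so the convex relaxation $\min_{x\in P}\,[c^Tx-F(x)]$ has value exactly $f^*$. The same function $F$ serves for every such $c$.

## 5. A strong update in arbitrary dimension

To remove the restriction on the rank, we split a quadratic form into blocks. Blocks of logarithmic size are a known device in the approximation of Euclidean balls and radii [5, 9].

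**THEOREM 3** *Let $P\subset R^n$ be a full-dimensional rational polytope, $n\ge2$, and let $q(x)=x^TQx$, where $Q$ is rational and positive semidefinite of rank $\rho\ge1$.*

*(i) For every $r\in\{1,\dots,\rho\}$ and every rational $\varepsilon\in(0,1]$ there is a concave piecewise linear function $F$ over $R^n$ such that*

$$\Gamma_q\le F-q\le(1+\varepsilon)\lceil\rho/r\rceil\,\Gamma_q\quad\text{over }P .$$

*Its value and a supergradient at a rational point can be computed exactly in time $(132/\sqrt\varepsilon)^r$ times a polynomial in the encoding length of the input.*

*(ii) The factor $4n/\log_2n$ can be attained in polynomial time for every such $Q$. In particular, there is a strong update $h$, exactly computable in polynomial time at all rational points of $R^n$, such that*

$$\sigma(x)\le h(x)\le\frac{4n}{\log_2n}\,\sigma(x)\qquad\forall\,x\in P .$$

*Proof.* (i) Symmetric Gaussian elimination gives, in polynomial time, a representation $q(x)=\sum_{i=1}^\rho d_i(u_i^Tx)^2$ with rational $u_i$ and rational $d_i>0$. By moving powers of two between $d_i$ and $u_i$ we may assume $1\le d_i\le4$. We then divide all $u_i$ by a common power of two, so that $|u_i^Tx|\le1$ over $P$. This multiplies $q$ by a positive constant, which does not affect the claim.

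Split the terms into $p=\lceil\rho/r\rceil$ groups of at most $r$ terms each, so that $q=q_1+\dots+q_p$. Every $q_l$ satisfies Assumption 1 with $\kappa=2$. Let $F_l$ be the function given by Theorem 2 for $q_l$, and set $F=\sum_lF_l$.

From (2.2) we have $\Gamma_q\le\sum_l\Gamma_{q_l}$. We also have $\Gamma_{q_l}\le\Gamma_q$, because $q-q_l$ is convex. Therefore

$$\Gamma_q\le\sum_l\Gamma_{q_l}\le F-q\le(1+\varepsilon)\sum_l\Gamma_{q_l}\le(1+\varepsilon)\,p\,\Gamma_q .$$

(ii) Take $\varepsilon=1$ and $r=\min\{\rho,\lceil\log_2n\rceil\}$. Then $132^r$ is polynomial in $n$, and $2\lceil\rho/r\rceil\le4n/\log_2n$. For $Q=I$, the function $h(x)=F(x)-\|x\|^2$ vanishes on $V(P)$ and is thus a strong update. □

For fixed rank, the choice $r=\rho$ in (i) gives the factor $1+\varepsilon$ in time polynomial in the input size and in $1/\varepsilon$.

**REMARK 4** Over a general polytope, $h$ can play the role which the separable quadratic term of the $\alpha$BB method [1] plays over a box. Suppose that, over $P$, $f+\mu_1\|\cdot\|^2$ is concave and $f+\mu_2\|\cdot\|^2$ is convex, where $0<\mu_1\le\mu_2$. Then $f-\mu_2h$ is a convex underestimator of $f$ over $P$ which is exact at the vertices. Since $\Gamma_{-f}\ge\mu_1\sigma$, its error at every point is at most $4(\mu_2/\mu_1)\,n/\log_2n$ times the error of the convex envelope.

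Finally we show that the order $n/\log n$ cannot be improved in the setting of Remark 2. The proof adapts the standard argument of hiding a segment from the oracle, which underlies the lower bounds for volumes and radii in [3, 5].

**THEOREM 4** *Consider full-dimensional polytopes $P\subset R^n$ which contain the origin and whose vertex coordinates have numerators and denominators at most $2n$ in absolute value. Suppose that a deterministic algorithm accesses $P$ only through at most $T\ge1$ calls to a linear optimization oracle, and always returns a number between $\sigma(0)$ and $\alpha\,\sigma(0)$. Then*

$$\alpha\ge\frac n{17\ln(2T)} .$$

*Proof.* Let $k=\lfloor\sqrt{8\ln(2T)}\rfloor+1$, so that $8\ln(2T)<k^2\le17\ln(2T)$. Since $\alpha\ge1$, we may assume $k^2\le n$.

Let $P_0$ be the convex hull of the points of $\frac1{2n}\mathbb Z^n$ in the unit ball. The cells of this grid have diameter at most $\frac12$, so $P_0$ contains the ball of radius $\frac12$ about the origin. For $P_0$ we have $\sigma(0)\le1$, so the output is at most $\alpha$.

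Let $c$ be one of the objectives queried in the run on $P_0$. For $w$ uniformly distributed in $\{-1,1\}^n$, Hoeffding's inequality gives

$$\Pr\big(|c^Tw|\ge k\|c\|/2\big)\le2e^{-k^2/8}<\frac1T .$$

Hence there is a $w$ with $|c^Tw|/k<\|c\|/2$ for all queried objectives $c$.

The polytope $P_1=\operatorname{conv}(P_0\cup\{w/k,-w/k\})$ belongs to the class considered. For every queried objective it has the same optimal face as $P_0$. The oracle may thus give the same answers, and then the output is the same.

Over $P_1$ the function $\sigma+\|\cdot\|^2$ is concave, and it is at least $n/k^2$ at the points $\pm w/k$. So $\sigma(0)\ge n/k^2$ for $P_1$. The common output is therefore at least $n/k^2$ and at most $\alpha$, which proves the claim. □

In particular, polynomially many oracle calls force $\alpha=\Omega(n/\log n)$. More generally, for $r\ge\log_2n$, the factor $O(n/r)$ which Theorem 3(i) attains with $2^{O(r)}$ calls on these polytopes has the optimal order.

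## 6. Conclusion

Updates of the objective function were used in [11] as a substitute for strict concavity. It has been shown here that strong concavity itself can be supplied, over any full-dimensional rational polytope, by an update which is exactly computable in polynomial time and is pointwise within $O(n/\log n)$ of the smallest one. The same construction gives convex underestimators of concave quadratic functions with this pointwise guarantee, and with the factor $1+\varepsilon$ in fixed rank. Relaxations built from products of a bounded number of constraints admit no such guarantee.

The results are theoretical. The evaluation relies on the ellipsoid method, no computational experiments have been carried out, and the size of the update is controlled only over $P$.

Two questions remain open. The first is whether a factor depending only on $n$ can be obtained from a linear or semidefinite formulation of polynomial size. The second is whether the order $n/\log n$ can be improved when the inequalities of $P$ are given explicitly, a case which Theorem 4 does not cover.
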